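\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ob}{\overline\beta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{Sharp adaptive estimation for nonparametric autoregressive models with unknown noise law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
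\maketitle

\begin{abstract}
We find the exact asymptotic risk of adaptive pointwise estimation for an autoregression with a varying coefficient. One estimator attains it without knowing the regularity, the H\"older constant, the noise law or its tail index. The noise may be attracted to any stable law, the Gaussian law included. The lower bound requires a regularity condition on the noise. The sharp constant is expressed through the Fisher information in the Gaussian domain of attraction, and through an integrated Kullback--Leibler divergence outside it. The estimator is optimal for individual local perturbations of a smooth coefficient, as well as in the minimax sense.
\end{abstract}

{\bf AMS Subject Classification:} primary 62G08, 62M10; secondary 62G20, 62G35.

\section{Introduction}

We observe an autoregression whose coefficient changes with time,
\begin{equation}\label{model}
y_k=S(x_k)y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n .
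\end{equation}
Here $y_0$ is a fixed number and the $\xi_k$ are i.i.d.\ with an unknown law $p$. The value $S(z_0)$ is to be estimated at a given point $z_0\in(0,1)$.

For known regularity, minimax results were obtained in \cite{MPR} and \cite{AP08}. Arkoun \cite{Ar} gave an adaptive sequential procedure for Gaussian noise and regularity $\beta\le1$. Our starting point is the paper of Arkoun and Pergamenchtchikov \cite{AP13}, which treats $1<\beta<2$. For known $\beta$ they obtain a sharp constant on weak H\"older classes, uniformly over sub-Gaussian noise laws. For unknown $\beta$ they prove that the rate $(\ln n/n)^{\beta/(2\beta+1)}$ is attainable \cite[Theorem 3.6]{AP13}. This adaptive theorem needs Gaussian noise and gives no sharp constant. The later papers \cite{ABP18,ABP21} establish oracle inequalities and the Pinsker constant for the integrated quadratic risk.

For noise with infinite variance, local estimators of varying coefficients are studied in \cite{AFH}. It is classical that a constant coefficient can be estimated at a rate close to $n^{-1/a}$ when the tail index is $a<2$ \cite{DKL}. Positive noise with an irregular density also leads to faster rates \cite{GJ}. Adaptation to the noise density is treated in \cite{Kr} for parametric autoregression and in \cite{YSS} for nonparametric regression.

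The logarithmic price of pointwise adaptation was found by Lepski \cite{Le}, see also \cite{BL}. Sharp adaptive constants are known for Gaussian white noise \cite{LS,Ts,KT} and for density estimation \cite{Bu}. We know of no published sharp constant for pointwise adaptation in the model \eqref{model}, even with Gaussian noise.

We strengthen the adaptive theorem of \cite{AP13} in three ways, all with the same estimator.
\begin{enumerate}
\item We compute the exact limit of the adaptive minimax risk of \cite{AP13}. The limit does not change when a supremum over a large class of noise laws is added (Theorem~\ref{th:robust}).
\item We obtain the sharp constant for each regular noise law in the domain of attraction of a stable law of index $0<a\le2$, and for noninteger regularities of any size (Theorem~\ref{th:holder}). Not knowing the law costs nothing. For $a<2$ the model is not locally asymptotically normal, and the constant is not a white noise constant.
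\item We compute the risk at individual functions. A local perturbation whose Kullback--Leibler information is below an explicit threshold is missed by every adaptive estimator. Above the threshold our estimator recovers it with negligible error, whatever its shape (Theorems~\ref{th:low} and~\ref{th:up}).
\end{enumerate}

The estimator minimizes a penalized mixture of distribution-free test supermartingales, and it borrows several known ideas. Comparing each residual with the remaining ones is the device of Cox's partial likelihood \cite{Cox}. Martingale tests of exchangeability are developed in \cite{Vo}, and risk bounds are derived from such test statistics in \cite{Gr}. The lower bound follows the two-point argument of \cite{Le,BL}. The description of sharp adaptive constants by an extremal problem is due to \cite{LS,KT}.

Section~\ref{s:proc} contains the conditions and the procedure, and Section~\ref{s:main} the results. Sections~\ref{s:Z} and~\ref{s:E} study the statistics from which the estimator is built. The theorems are proved in Section~\ref{s:proofs}. Section~\ref{s:ex} gives examples, and the Appendix collects auxiliary facts.

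\section{Sequential procedures}\label{s:proc}

\subsection{Main conditions}

Fix a loss exponent $q>0$ and an upper bound $\ob>0$ for the regularity. Let $\Pi$ be the space of polynomials of degree at most $[\ob]$, and let $\|\cdot\|$ be the uniform norm. We write
$$
l=\ln n,\qquad \tau(t)=\max(-1,\min(t,1)),\qquad v(\delta)=\E_p\,\tau^2(\delta\xi).
$$

For $0<a<2$, let $\cP_a$ be the class of laws for which $\P_p(|\xi|>x)$ is regularly varying of index $-a$ and $\P_p(\pm\xi>x)/\P_p(|\xi|>x)$ has a limit $\pi_\pm$ as $x\to\infty$. Let $\cP_2$ be the class of nondegenerate laws for which $\E_p\,\xi^2\1_{\{|\xi|\le x\}}$ is slowly varying, with $\E_p\,\xi=0$ if the variance is finite. Apart from this centering, these are the stable domains of attraction \cite[XVII.5]{Fe}. For $p\in\cP_a$ the function $v$ is regularly varying of index $a$ at zero.

Let $D(t)$ be the Kullback--Leibler divergence of the law of $\xi+t$ from the law of $\xi$, and let
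$$
I(p)=\sup_{\phi\in C_c^\infty(\R)}\E_p\big(2\phi'(\xi)-\phi^2(\xi)\big).
$$
This is the Fisher information: it equals $\int (p')^2/p$ if $p$ has an absolutely continuous density, and is infinite otherwise \cite[Section 4.4]{Hu}. For $a<2$ and $|\theta|<1$ define measures on $\R\setminus\{0\}$ by
$$
\mu(\mathrm dt)=\frac{a(2-a)}2\,\frac{\pi_+\1_{\{t>0\}}+\pi_-\1_{\{t<0\}}}{|t|^{1+a}}\dd t,
\qquad
\mu_\theta(B)=\sum_{j\ge0}\mu\{t:\theta^jt\in B\}.
$$
The \emph{information function} is given by $K(0)=0$ and $K(z)=K_\pm|z|^a$ for $\pm z>0$, where
\begin{equation}\label{K}
K_\pm=\frac{I(p)}{2(1-\theta^2)}\quad(a=2),\qquad
K_\pm=\int D(\pm t)\,\mu_\theta(\mathrm dt)\quad(a<2).
\end{equation}
Always $0<K_\pm\le\infty$. The next condition is used only for lower bounds. It implies $K_\pm<\infty$.

\medskip\noindent
{\bf(R)} \emph{The function $D$ is continuous and $D(t)\le C\min(t^2,|t|^{a'})$, where $a'=2$ if the variance is finite and $0<a'<a$ otherwise. If $a=2$, then also $I(p)<\infty$ and $D(t)\le(I(p)/2+o(1))t^2$ as $t\to0$.}
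\medskip

For $0<\beta\le\ob$ define the rate $\psi_n=\psi_n(\beta)$ and the bandwidth $h_n=h_n(\beta)$ by
\begin{equation}\label{rate}
\psi_n=h_n^\beta,\qquad nh_nv(\psi_n)=\ln n ,
\end{equation}
and put
$$
r(\beta)=\frac\beta{a\beta+1},\qquad
\kappa=q\big(r(\ob)-r(\beta)\big)=\frac{q(\ob-\beta)}{(a\beta+1)(a\ob+1)} .
$$
Then $\psi_n=n^{-r(\beta)+o(1)}$. For unit variance, $\psi_n\sim(\ln n/n)^{\beta/(2\beta+1)}$.

Let $\Theta_\varepsilon=\{S:\|S\|\le1-\varepsilon\}$, where $0<\varepsilon<1$. To obtain uniform results we let the coefficient $S_n$ and the noise law $p_n$ depend on $n$, as follows.

\medskip\noindent
{\bf(S)} \emph{$S_n\in\Theta_\varepsilon$, and $S_n(x)\to\theta$ as $(n,x)\to(\infty,z_0)$. Either $p_n=p\in\cP_a$ for all $n$, or the $p_n$ are centered, converge weakly to a law $p\in\cP_2$ of finite variance, and their variances converge to that of $p$.}
\medskip

The quantities $v,K,\psi_n,h_n$ always refer to $p$ and $\theta$.

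Finally we define the H\"older condition for noninteger $\beta$. For $\beta<1$, the notation $[g]_{\beta,z}\le L$ means that $|g(x)-g(x')|\le L|x-x'|^\beta$ for all $x,x'$. For $\beta>1$ and $\nu=[\beta]$, it means that $g^{(\nu-1)}$ is locally Lipschitz and, for some constant $c$,
\begin{equation}\label{hold}
|g^{(\nu)}(x)-c|\le L|x-z|^{\beta-\nu}\quad\text{for almost all }x .
\end{equation}
For $1<\beta<2$ and $g\in C^1$ this is the local H\"older condition of \cite{AP13}.

\subsection{Test statistics}

Fix a countable set $\Phi\subset C_c^\infty(\R)$ which is dense for the norm $\|\phi\|+\|\phi'\|+\|\phi''\|$. We choose it so that its members vanishing at $0$ are dense in the subspace $\{\phi(0)=0\}$. Let $f_1,f_2,\dots$ enumerate the functions
\begin{equation}\label{test}
f(u,t,e)=\sum_{i=1}^m\1_{U_i}(u)\chi_i(t)\phi_i(e)\quad\text{with}\quad\inf f>-1,
\end{equation}
where $m\ge1$, $\chi_i,\phi_i\in\Phi$, and the $U_i$ are intervals with rational endpoints in $(-1,1)$.

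For $h>0$ put $u_k=(x_k-z_0)/h$, and let $k_*\le k\le k^*$ be the indices with $|u_k|\le1$. A candidate coefficient $G$ has residuals $e_k=y_k-G(x_k)y_{k-1}$. For $\delta>0$ we set $t_k=\delta y_{k-1}$ and
\begin{equation}\label{Z}
Z_{f,h,\delta}(G)=\sum_{k=k_*}^{k^*}\Big(\ln\big(1+f(u_k,t_k,e_k)\big)-\frac1{k^*-k+1}\sum_{j=k}^{k^*}f(u_k,t_k,e_j)\Big).
\end{equation}
We mix these statistics over the grid $\Gamma=\{2^{-j}:0\le j\le l^2\}$:
$$
\cE(G)=\frac1{|\Gamma|^2}\sum_{h,\delta\in\Gamma}\ \sum_{i=1}^n2^{-i}\exp Z_{f_i,h,\delta}(G).
$$

\subsection{Adaptive procedure}

Let $\|G\|_h$ be the supremum of $|G|$ on $[0,1]\cap[z_0-h,z_0+h]$, and let $\Delta_h(G)=\min_{P\in\Pi}\|G-P\|_h$. With each accuracy $s\in\Gamma$ we associate a bandwidth and a set of candidates:
\begin{gather*}
V_n(s)=\sum_{k=0}^n\tau^2(sy_k),\qquad
\wh h(s)=\max\{h\in\Gamma:hV_n(s)\le\sqrt l\},\\
\cG_s=\{G:\ \|G\|\le1,\ \Delta_{\wh h(s)}(G)\le s\}.
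\end{gather*}
These are well defined for large $n$, and $\cG_s$ increases with $s$. We call $s$ \emph{admissible} if $\wh h(s)^{\ob}\le s$. The value $s=1$ is always admissible.

Put $\Lambda=\exp(l^{1/4})$. Let $(\wh s,\wh G)$ minimize
\begin{equation}\label{crit}
s^q\max\big(\cE(G),\Lambda\big)\qquad\text{over admissible $s$ and }G\in\cG_s ,
\end{equation}
and define the estimator
\begin{equation}\label{est}
\wh S_n=\wh G(z_0).
\end{equation}
Only the vector $(G(z_0),G(x_1),\dots,G(x_n))$ matters here. It ranges over one of finitely many compact sets, and $\cE$ is continuous in it. Hence a measurable minimizer exists.

\begin{remark}
The procedure depends only on $q$ and $\ob$. It uses no stopping time: the sequential structure enters through Proposition~\ref{p:valid}. The construction is theoretical, and we make no claim about its computational cost.
\end{remark}

\section{Main results}\label{s:main}

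\subsection{Efficient estimation at individual functions}

The risk of an estimator $\wt S_n$ is
$$
\cR_n(\wt S_n,S,p)=\big(\E_{S,p}|\wt S_n-S(z_0)|^q\big)^{1/q}.
$$
An estimator that adapts to regularities up to $\ob$ must satisfy, at a smooth function $S^0$,
\begin{equation}\label{adapt}
\cR_n(\wt S_n,S^0,p)\le n^{-r(\ob)+o(1)} .
\end{equation}
Our lower bound applies to all such estimators, including those that know $p$.

\begin{theorem}\label{th:low}
Let $p\in\cP_a$ satisfy {\bf(R)} and let $0<\beta<\ob$. Let $S^0\in\Theta_\varepsilon$ be continuous at $z_0$, with $S^0(z_0)=\theta$. Let $d$ be continuous with compact support, and set
\begin{equation}\label{bump}
S_n(x)=S^0(x)+\psi_n\,d\Big(\frac{x-z_0}{h_n}\Big).
\end{equation}
If $\int_\R K(d(u))\dd u<\kappa$, then every estimator satisfying \eqref{adapt} has
$$
\liminf_{n\to\infty}\psi_n^{-1}\cR_n(\wt S_n,S_n,p)\ge|d(0)| .
$$
\end{theorem}

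The upper bound holds for any continuous local profile and needs no regularity of the noise.

\begin{theorem}\label{th:up}
Assume {\bf(S)}. Let $\beta_n\le\ob$ and $\beta_n\to\beta>0$, and write $\psi_n=\psi_n(\beta_n)$, $h_n=h_n(\beta_n)$. Suppose that for some $P_n\in\Pi$ and some continuous function $g$ on $\R$
\begin{equation}\label{profile}
\psi_n^{-1}(S_n-P_n)(z_0+h_nu)\to g(u)\quad\text{locally uniformly in }u.
\end{equation}
Then the estimator \eqref{est} satisfies
$$
\limsup_{n\to\infty}\psi_n^{-1}\cR_n(\wh S_n,S_n,p_n)\le A(g),
$$
where
$$
A(g)=\sup\Big\{|d(0)|:\ d\in g+\Pi,\ \int_\R K(d(u))\dd u\le\kappa\Big\},\qquad\sup\emptyset=0 .
$$
\end{theorem}

At most one $d\in g+\Pi$ has $\int|d|^a<\infty$, so $A(g)$ is finite.

\begin{remark}\label{r:thr}
Let $S^0\in\Theta_\varepsilon$ satisfy $S^0(x)=P(x)+O(|x-z_0|^{\ob})$ with $P\in\Pi$. Theorem~\ref{th:up} applies to $S^0$ with $g=0$ for every $\beta<\ob$. Thus $\wh S_n$ satisfies \eqref{adapt}. The functions \eqref{bump} have the profile $g=d$. Under {\bf(R)} the two theorems therefore give
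$$
\lim_{n\to\infty}\psi_n^{-1}\cR_n(\wh S_n,S_n,p)=
\begin{cases}|d(0)|&\text{if }\int K(d)<\kappa,\\ 0&\text{if }\int K(d)>\kappa .\end{cases}
$$
In both cases no estimator satisfying \eqref{adapt} has a smaller limit. When $\int K(d)=\kappa$ we prove only the upper bound $|d(0)|$.
\end{remark}

\subsection{Adaptive estimation over H\"older classes}

For $|\theta|<1-\varepsilon$ and $L>0$ put
\begin{gather*}
\cH_n=\{S\in\Theta_\varepsilon:\ [S]_{\beta,z_0}\le L,\ |S(z_0)-\theta|\le1/\ln n\},\\
C_*=C_*(\beta,L,\theta,p)=\sup\Big\{|d(0)|:\ [d]_{\beta,0}\le L,\ \int_\R K(d(u))\dd u\le\kappa\Big\}.
\end{gather*}

\begin{theorem}\label{th:holder}
Let $p\in\cP_a$ with $0<a\le2$, and let $\beta\in(0,\ob]$ be noninteger. Then $C_*<\infty$ and
$$
\limsup_{n\to\infty}\ \sup_{S\in\cH_n}\psi_n^{-1}\cR_n(\wh S_n,S,p)\le C_* .
$$
If {\bf(R)} holds, then every estimator satisfying \eqref{adapt} at $S^0\equiv\theta$ has
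$$
\liminf_{n\to\infty}\ \sup_{S\in\cH_n}\psi_n^{-1}\cR_n(\wt S_n,S,p)\ge C_* .
$$
For $\beta<2$, with $L_\beta=L/\max(1,\beta)$,
\begin{equation}\label{explicit}
C_*=L_\beta^{1/(a\beta+1)}\left(\frac{\kappa}{\min(K_+,K_-)\int_{-1}^1(1-|u|^\beta)^a\dd u}\right)^{\beta/(a\beta+1)} .
\end{equation}
\end{theorem}

We now turn to the setting of \cite{AP13}. Let $1<\underline\beta<\ob<2$ and $L_0,L>0$. Let $\cH^{(\beta)}$ be the class of $S\in\Theta_\varepsilon\cap C^1[0,1]$ with $\|S'\|\le L_0$ and $[S]_{\beta,z_0}\le L$. Let $\mathcal Q$ be any family of centered laws of variance one which contains $\mathcal N(0,1)$ and under which $\xi^2$ is uniformly integrable. The robust adaptive risk is
$$
\cR_n^*(\wt S_n)=\sup_{\underline\beta\le\beta\le\ob}\ \sup_{S\in\cH^{(\beta)}}\ \sup_{p\in\mathcal Q}\Big(\frac n{\ln n}\Big)^{\beta/(2\beta+1)}\cR_n(\wt S_n,S,p).
$$

\begin{theorem}\label{th:robust}
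With the infimum taken over all estimators,
$$
\lim_{n\to\infty}\inf_{\wt S_n}\cR^*_n(\wt S_n)=\lim_{n\to\infty}\cR^*_n(\wh S_n)=\max_{\underline\beta\le\beta\le\ob}C_0(\beta),
$$
where
$$
C_0(\beta)=\Big(\frac L\beta\Big)^{1/(2\beta+1)}\left(\frac{q(\beta+1)(\ob-\beta)}{2\beta^2(2\ob+1)}\right)^{\beta/(2\beta+1)}.
$$
\end{theorem}

\begin{remark}
For $q=1$ and $\mathcal Q=\{\mathcal N(0,1)\}$, this is the adaptive risk of \cite{AP13}. Theorems 3.6 and 3.4 there state that its minimax value is bounded, and bounded away from zero if $L$ is large. The sub-Gaussian class used in \cite{AP13} for known $\beta$ is one possible choice of $\mathcal Q$.
\end{remark}

\section{Properties of $Z_{f,h,\delta}$}\label{s:Z}

\begin{proposition}\label{p:valid}
For every $S$ and every noise law, $\E_{S,p}\exp Z_{f,h,\delta}(S)\le1$. Consequently $\E_{S,p}\,\cE(S)\le1$.
\end{proposition}

\begin{proof}
For $G=S$ we have $e_k=\xi_k$. Let $\mathcal A_k$ be generated by $\xi_1,\dots,\xi_k$ and the order statistics of $\xi_{k+1},\dots,\xi_{k^*}$. These $\sigma$-fields increase, and the $k$th summand of \eqref{Z} is $\mathcal A_k$-measurable. Let $\bar f_k$ be the average over $j$ in that summand. By exchangeability, $\bar f_k=\E(f(u_k,t_k,\xi_k)\mid\mathcal A_{k-1})$. So the exponential of the summand has conditional mean $(1+\bar f_k)e^{-\bar f_k}\le1$.
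\end{proof}

From now on {\bf(S)} is assumed, $n$ is large, and $\P,\E$ refer to $(S_n,p_n)$. The positive constants $c,C$ may depend on this sequence, but not on $n,h,\delta$. We fix $b\in(0,a)$.

Let $\cC$ be the space of $C^3$ functions $F$ with $F(0)=F'(0)=0$ and finite norm $\sum_{j\le3}\|F^{(j)}\|$. For $F\in\cC$ put
$$
\cL_\theta(F)=\frac{F''(0)}{2(1-\theta^2)}\quad(a=2),\qquad \cL_\theta(F)=\int F\dd\mu_\theta\quad(a<2).
$$
Note that $|\cL_\theta(F)|\le C(\|F\|+\|F''\|)$, and $\cL_\theta(F(z\,\cdot))=|z|^a\cL_\theta(F(\pm\,\cdot))$ for $\pm z\ge0$.

The next proposition shows that the statistics \eqref{Z} extract the whole information $K$. Let $\cK\subset C[-1,1]$ be compact and put $H=nhv(\delta)$. Denote by $\Omega(J,\eta)$ the event that
$$
\max_{i\le1/\eta}Z_{f_i,h,\delta}(G)\ge JH
$$
for all $G$ such that the function $\delta^{-1}(S_n-G)(z_0+hu)$, $|u|\le1$, is within uniform distance $\eta$ of $\cK$.

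\begin{proposition}\label{p:power}
{\rm(a)} Let $J<\int_{-1}^1K(d(u))\dd u$ for all $d\in\cK$. Then there is $\eta>0$ such that, for $n\ge1/\eta$ and $h,\delta\le\eta$,
\begin{equation}\label{power}
\P\big(\Omega(J,\eta)\big)\ge1-\eta^{-1}e^{-\eta H}.
\end{equation}
{\rm(b)} Let $0\notin\cK$ and let $\delta\in(0,1]$ be fixed. Then there are $J,\eta>0$ such that \eqref{power} holds for $n\ge1/\eta$ and $h\le\eta$.
\end{proposition}

\begin{proof}
The assertions become weaker as $\eta$ decreases. By a finite covering we may therefore take $\cK=\{d\}$, and we may assume that $H$ is large. Put $N=nh\ge H$ and $v=v(\delta)$. Call an event \emph{likely} if its probability is at least $1-Ce^{-cH}$.

Fix $f$ as in \eqref{test}. In case (a) we require $\chi_i(0)=0$ for all $i$ and put $w_k=|\tau(t_k)|$. In case (b) we put $w_k=1$. In both cases $|\chi_i(t_k)|\le Cw_k$. By Lemmas~\ref{l:basic} and~\ref{l:bern}, it is likely that $\sum_kw_k^2\le CH$.

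\emph{Step 1: removing the dependence on $G$.}
Let $Z^0$ be the sum \eqref{Z} with $e_k$ replaced by $e_k^0=\xi_k+d(u_k)t_k$. For the functions $G$ under consideration, $|e_k-e_k^0|\le\eta|t_k|$. Also $k^*-k+1\ge cN$ whenever $u_k\in\bigcup U_i$. The $\phi_i$ are bounded and Lipschitz, so the Cauchy--Schwarz inequality gives
$$
|Z_{f,h,\delta}(G)-Z^0|\le C\Big(\sum_kw_k^2\Big)^{1/2}\Big(\sum_k\tau^2(\eta t_k)\Big)^{1/2}.
$$
The last sum has mean at most $C\eta^bH$. By Lemma~\ref{l:bern}, for each fixed $\eta$ it is likely that the right side is at most $C\eta^{b/2}H$, with $C$ independent of $\eta$.

\emph{Step 2: concentration of $Z^0$.}
Put
\begin{gather*}
F_{n,u}(t)=\E_{p_n}\big[\ln\big(1+f(u,t,\xi+d(u)t)\big)-f(u,t,\xi)\big],\\
W_{i,j}=\sum_{k=k_*}^j\frac{\1_{U_i}(u_k)\chi_i(t_k)}{k^*-k+1}.
\end{gather*}
Changing the order of summation, we get
$$
Z^0=\sum_kF_{n,u_k}(t_k)+\mathcal M-\mathcal T,\qquad
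\mathcal T=\sum_{i,j}W_{i,j}\big(\phi_i(e_j^0)-\E_{p_n}\phi_i(\xi)\big).
$$
Here $\mathcal M$ is a sum of martingale differences for the natural filtration, bounded by $Cw_k$.

We use Azuma's inequality in the following form. If martingale differences have predictable bounds $B_k$, their sum exceeds $x$ in modulus on $\{\sum B_k^2\le V\}$ with probability at most $2e^{-x^2/(2V)}$. Fix $\epsilon\in(0,1)$. By this inequality and Lemma~\ref{l:bern}, it is likely that $|\mathcal M|\le\epsilon H$ and that $\sum_kF_{n,u_k}(t_k)$ is within $\epsilon H$ of its mean.

Let $\omega=v^{-1/2}\max_{i,k}|\E\chi_i(t_k)|$. Then $|\E W_{i,j}|\le C\omega\sqrt v$. Lemma~\ref{l:bern}, applied to $NW_{i,j}$, gives
$$
\P\big(|W_{i,j}-\E W_{i,j}|>\epsilon\sqrt v\big)\le2e^{-c\epsilon^2\sqrt{NH}} .
$$
Since $2\sqrt{NH}\ge\sqrt N+H$, we can sum over $j$. So it is likely that $\max|W_{i,j}|\le C(\omega+\epsilon)\sqrt v$.

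Split the last factor in $\mathcal T$ into $\phi_i(\xi_j)-\E_{p_n}\phi_i(\xi)$ and $\phi_i(e^0_j)-\phi_i(\xi_j)$. The $W_{i,j}$ are predictable, so Azuma's inequality applies to the first part. For the second part we use $\sum_j|\tau(t_j)|\le C\sqrt{NH}$ and $\sqrt{vNH}=H$. Thus $|\mathcal T|\le C_1(\omega+\epsilon)H$ is likely. The constant $C_1$ depends on $f$ only through the intervals $U_i$ and a bound for the $C^1$ norms of the $\phi_i$.

Together with Step 1, this shows that the following is likely, simultaneously for all the functions $G$:
\begin{equation}\label{Zlow}
\frac{Z_{f,h,\delta}(G)}H\ge\frac1H\sum_k\E F_{n,u_k}(t_k)-C_1\omega-C\epsilon-C\eta^{b/2}.
\end{equation}
It remains to choose $f$. The numbers $\epsilon$ and $\eta$ are taken small afterwards.

\emph{Step 3: case {\rm(a)}.}
Consider finite sums $\varphi(t,e)=\sum\chi_i(t)\phi_i(e)$ with factors in $C_c^\infty$, $\chi_i(0)=0$ and $\inf\varphi>-1$. For $z\in\R$ put
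$$
\Psi(\varphi,z)=\cL_\theta(F),\qquad F(t)=\E_p\big[\ln(1+\varphi(t,\xi+zt))-\varphi(t,\xi)\big].
$$
Since $\varphi(0,\cdot)=0$, we have $F\in\cC$ and
\begin{equation}\label{F2}
F''(0)=\E_p\big[2z\,\partial_t\partial_e\varphi(0,\xi)-(\partial_t\varphi(0,\xi))^2\big].
\end{equation}
In the same way the $F_{n,u}$ form a bounded subset of $\cC$. By Lemma~\ref{l:limit}, as $n\to\infty$ and $h,\delta\to0$,
$$
\omega\to0,\qquad \frac1H\sum_k\E F_{n,u_k}(t_k)\to\int_{-1}^1\Psi\big(f(u,\cdot,\cdot),d(u)\big)\dd u .
$$
If $p_n$ varies, then $a=2$, and \eqref{F2} justifies replacing $p_n$ by $p$ here. We claim that
\begin{equation}\label{dual}
\sup_\varphi\Psi(\varphi,z)\ge K(z).
\end{equation}

For $a=2$ take $\varphi=\chi(t)\phi(e)$ with $\chi'(0)=z$ and $\|\chi\|$ small. Then \eqref{F2} equals $z^2\E_p(2\phi'-\phi^2)$, and \eqref{dual} follows from the definition of $I(p)$.

For $a<2$ let $O=\{1/R<|t|<R\}\times\R$. Let $Q_0$ be the restriction of $\mu_\theta\otimes p$ to $O$, and $Q_1$ its image under $(t,e)\mapsto(t,e+zt)$. These are finite measures of equal mass. By the Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE}, after optimizing over an additive constant and cutting off, their divergence is
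$$
\int_{1/R<|t|<R}D(zt)\,\mu_\theta(\mathrm dt)=\sup_{Y\in C_c(O)}\Big(\int Y\dd Q_1-\int(e^Y-1)\dd Q_0\Big).
$$
By the Stone--Weierstrass theorem, $e^Y-1$ is a uniform limit of sums $\varphi$ supported in $O$. For such sums $\Psi(\varphi,z)=\int\ln(1+\varphi)\dd Q_1-\int\varphi\dd Q_0$. Letting $R\to\infty$ proves \eqref{dual}.

The quantity $\Psi$ is continuous in $z$, and in the factors of $\varphi$ for the $C^2$ norm. So \eqref{dual} remains true with factors in $\Phi$. Replace $K_\pm$ by $\min(K_\pm,R)$, with $R$ so large that still $\int K(d)>J$. Then $K(d(u))$ is continuous. Given $\epsilon'>0$, each point of $[-1,1]$ has a neighborhood on which a single $\varphi$ satisfies $\Psi(\varphi,d(u))>K(d(u))-\epsilon'$. We combine finitely many of these on disjoint rational intervals that nearly exhaust $(-1,1)$. This gives an $f$ of the form \eqref{test} with $\int\Psi>J$. Now \eqref{Zlow} proves (a).

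\emph{Step 4: case {\rm(b)}.}
By \eqref{tail}, as $n\to\infty$ and $h\to0$, the variables $t_k$ converge in law, uniformly in $k$, to $T=\delta\sum_{j\ge0}\theta^j\xi_j'$. Here the $\xi_j'$ are i.i.d.\ with law $p$ and independent of $\xi$. The variable $T$ is nondegenerate.

Take $u^0\in(-1,1)$ with $d(u^0)\ne0$, and two points $t'\ne t''$ of the support of $T$. Different shifts of $p$ are different laws. So there is $\phi\in C_c^\infty$ with $\E_p\phi(\xi+d(u^0)t')>\E_p\phi(\xi+d(u^0)t'')$. Let $\chi$ be a difference of narrow bumps at $t'$ and $t''$, normalized so that $\E_p\chi(T)=0$. Then $\E_p\chi(T)\phi(\xi+d(u)T)\ge c$ for $u$ in a rational interval $U$ around $u^0$.

Put $f=\lambda\1_U\chi\phi$. Then
$$
\frac1H\sum_k\E F_{n,u_k}(t_k)\to\frac\lambda v\int_U\E_p\chi(T)\phi(\xi+d(u)T)\dd u+O(\lambda^2),
$$
which is positive for a small $\lambda>0$. Also $\omega\to|\E_p\chi(T)|/\sqrt v=0$. Replacing $\chi$ and $\lambda\phi$ by close members of $\Phi$ changes both limits arbitrarily little and keeps $C_1$ bounded. Now \eqref{Zlow} proves (b).
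\end{proof}

\section{Properties of $\wh h$ and $\cE$}\label{s:E}

\begin{proposition}\label{p:scale}
With probability at least $1-e^{-cl^2}$, the following two statements hold.
\begin{enumerate}
\item[\rm(i)] $c\sqrt l\le n\wh h(s)v(s)\le C\sqrt l$ for all $s\in\Gamma$ with $nv(s)\ge l^2$.
\item[\rm(ii)] Every admissible $s$ satisfies $nv(s)\ge l^2$, $\wh h(s)\le Cl^{-3/2}$ and $s\ge n^{-r(\ob)-o(1)}$, with a nonrandom $o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $|\xi_k|\le|y_k|+|y_{k-1}|$, we have $4V_n(s)\ge\sum_k\tau^2(s\xi_k)$. By Lemma~\ref{l:basic}, $\E V_n(s)$ is therefore of exact order $nv(s)$. By Lemma~\ref{l:bern}, with the stated probability $cnv(s)\le V_n(s)\le Cnv(s)$ for all $s$ in (i). This proves (i).

Let $s_*$ be the smallest such $s$. If $s<s_*$ is in $\Gamma$, then $nv(s_*)\le4nv(s_*/2)<4l^2$, so $V_n(s)\le Cl^2$ and $\wh h(s)\ge cl^{-3/2}$. But $s^2\le Cv(s)\le Cl^2/n$, so $s$ is not admissible. Thus (i) applies to every admissible $s$. It gives $\wh h(s)\le Cl^{-3/2}$ and $ns^{1/\ob}v(s)\ge1$. Since $v(s)=s^{a+o(1)}$, (ii) follows.
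\end{proof}

\begin{proposition}\label{p:sep}
There are $B\ge2$ and $c_0,h_0>0$ such that, for large $n$ and each $x\ge l^{1/3}$, the following holds with probability at least $1-e^{-c_0x}$. For all $h\in\Gamma$ with $h\le h_0$, all $s>0$ and all $G$ with $\|G\|\le1$, the conditions
$$
nhv(s)\ge x,\qquad\Delta_h(S_n-G)\le s,\qquad\ln\cE(G)<c_0x
$$
imply $\|S_n-G\|_h\le Bs$.
\end{proposition}

\begin{proof}
Let $\cK$ be the set of $P\in\Pi$ whose uniform norm on $[-1,1]$ lies in $[1/2,3]$. On $\cK$ the integral $\int_{-1}^1K(P)$ is bounded away from zero. Apply Proposition~\ref{p:power}(a) for small $\delta$, and part (b) for the finitely many remaining $\delta=2^{-j}$. We obtain $J>0$ and $\eta\le1/2$ such that \eqref{power} holds for all $\delta\in\Gamma$ and $h\le h_0:=\eta$. Intersect the events $\Omega(J,\eta)$ over such $h,\delta\in\Gamma$ with $nhv(\delta)\ge x$. The complement has probability at most $Cl^4e^{-\eta x}$.

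Put $B=2/\eta$ and suppose that $\|S_n-G\|_h>Bs$. This norm is at most $2$, so it lies in $(\delta,2\delta]$ for some $\delta=2^{-j}\le1$. Then $s\le\eta\delta$ and $nhv(\delta)\ge x$. By \eqref{potter}, $\delta\ge n^{-C}$, so $\delta\in\Gamma$. The function $\delta^{-1}(S_n-G)(z_0+hu)$ has norm in $(1,2]$ and is within $\eta$ of a polynomial, which must belong to $\cK$. Hence $\ln\cE(G)\ge Jx-C\ln l$. Any $c_0<\min(J,\eta)$ now has the required properties.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:low}}

Condition {\bf(S)} holds with $\varepsilon/2$ in place of $\varepsilon$. Let $d$ vanish outside $[-M,M]$, and put $J_0=\int K(d)$ and $d_k=d((x_k-z_0)/h_n)$. Since $D$ is finite, the laws $\P=\P_{S_n,p}$ and $\P^0=\P_{S^0,p}$ are equivalent. Let $X_n=\ln(\mathrm d\P/\mathrm d\P^0)$. We first prove that
\begin{equation}\label{lln}
\E(X_n/l-J_0)_+\to0 .
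\end{equation}

By the chain rule, $\E X_n=\sum_k\E D(d_k\psi_ny_{k-1})$. Given $R\ge1$ and $\epsilon>0$, condition {\bf(R)} provides a nonnegative $F\in\cC$ with
$$
F\ge D\ \text{ on }[-R,R],\qquad\cL_\theta(F(\pm\,\cdot))\le K_\pm+\epsilon .
$$
For $a=2$, take $F$ equal near zero to a multiple of $t^2$ slightly larger than $I(p)t^2/2$. For $a<2$, take $F=Ct^2$ on a very small neighborhood of zero, close to $D$ on the rest of $[-R,R]$, and zero just beyond $\pm R$.

Then $D(t)\le F(t)+C|t|^{a'}\1_{\{|t|>R\}}$. At $t=d_k\psi_ny_{k-1}$ the last term has mean at most $\epsilon v(\psi_n)$ if $R$ is large. For infinite variance this follows from \eqref{ytail} with $b\in(a',a)$. For finite variance it follows from the uniform integrability of the $y_k^2$, because $|y_k|$ is stochastically dominated by $|y_0|+\sum_{j\ge0}(1-\varepsilon/2)^j|\xi_{j+1}|$. By Lemma~\ref{l:limit} and \eqref{rate}, we obtain
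\begin{equation}\label{mean}
\limsup_{n\to\infty}\E X_n/l\le J_0 .
\end{equation}

Next apply Proposition~\ref{p:power}(a) with $h=Mh_n$, $\delta=\psi_n$ and $\cK=\{d(M\,\cdot)\}$, so that $H=Ml$. For a suitable $\eta$, the variable $Z=\max_{i\le1/\eta}Z_{f_i,h,\delta}(S^0)$ is at least $(J_0-\epsilon)l$ with probability tending to one. By Proposition~\ref{p:valid}, $\E e^{Z-X_n}=\E^0e^Z\le1/\eta$. Therefore $\P(X_n<(J_0-2\epsilon)l)\to0$. Also $\E(X_n)_-\le\E e^{-X_n}=1$. It follows that $\E(J_0-X_n/l)_+\to0$, which together with \eqref{mean} proves \eqref{lln}.

Let $\mathcal B_n=\{|\wt S_n-\theta|>\epsilon\psi_n\}$. By \eqref{adapt} and Markov's inequality, $\P^0(\mathcal B_n)\le n^{-\kappa+o(1)}$. For $J_0<J_1<\kappa$ we get
$$
\P(\mathcal B_n)\le n^{J_1}\P^0(\mathcal B_n)+\P(X_n>J_1l)\to0 .
$$
Outside $\mathcal B_n$ we have $|\wt S_n-S_n(z_0)|\ge(|d(0)|-\epsilon)\psi_n$. As $\epsilon$ is arbitrary, the theorem follows. \qed

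\subsection{Proof of Theorem~\ref{th:up}}

Write $A=A(g)$ and $\mathcal D_n=|\wh S_n-S_n(z_0)|\le2$. Fix $0<\epsilon<1/2$ and take $s_0\in\Gamma\cap[\epsilon\psi_n,2\epsilon\psi_n)$. We work on the event of Proposition~\ref{p:scale}, whose complement is negligible in all the bounds below.

By part (i) of that proposition and \eqref{rate}, $\wh h(s_0)\le C\epsilon^{-2}l^{-1/2}h_n=o(h_n)$. Since $h_n^{\ob}\le\psi_n$, the value $s_0$ is admissible. By \eqref{profile} and the continuity of $g$ at zero, $\Delta_{\wh h(s_0)}(S_n)=o(\psi_n)$. Hence $S_n\in\cG_{s_0}$, and \eqref{crit} gives
\begin{equation}\label{basic}
\wh s^{\,q}\max(\cE(\wh G),\Lambda)\le s_0^q\max(\cE(S_n),\Lambda).
\end{equation}
By part (ii),
\begin{equation}\label{gain}
q\ln(s_0/\wh s)\le(\kappa+o(1))\,l .
\end{equation}

\emph{Step 1: rare events do not contribute to the risk.}
By Proposition~\ref{p:valid}, $\cE(S_n)\le n^{q/a}$ except with probability $n^{-q/a}=o(\psi_n^q)$. In that case $\ln\cE(\wh G)\le Cl$ by \eqref{basic} and \eqref{gain}.

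Put $s_1=\max(\wh s,s_0)$, $h=\wh h(s_1)$ and $s=l^{2/b}s_1$. Both $S_n$ and $\wh G$ lie in $\cG_{s_1}$, so $\Delta_h(S_n-\wh G)\le s$. If $s\le1$, then \eqref{potter} gives $nhv(s)\ge cl^{5/2}$, and Proposition~\ref{p:sep} with $x=l^2$ gives $\mathcal D_n\le Bs$. For $s>1$ this bound is trivial. By \eqref{basic}, $s_1^q\le\psi_n^q(1+\cE(S_n)/\Lambda)$. So, outside an event of probability $o(\psi_n^q)$,
$$
\mathcal D_n^q\le Cl^{2q/b}\psi_n^q\big(1+\cE(S_n)/\Lambda\big).
$$
Recall that $\E\,\cE(S_n)\le1$ and that $\Lambda$ grows faster than any power of $l$. Thus $\E\mathcal D_n^q\1_{\mathcal B_n}=o(\psi_n^q)$ for any events with $\P(\mathcal B_n)=O(1/\Lambda)$. Since $B$ does not depend on $\epsilon$, it suffices to prove
\begin{equation}\label{goal}
\P\big(\mathcal D_n>(A+4B\epsilon)\psi_n\big)=O(1/\Lambda).
\end{equation}
For this we may assume $\cE(S_n)\le\Lambda$. Then \eqref{basic} yields
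\begin{equation}\label{typical}
\wh s\le s_0,\qquad\ln\cE(\wh G)\le l^{1/4}+q\ln(s_0/\wh s).
\end{equation}

\emph{Step 2: the case $\wh s\ge s_0/\Lambda$.}
Here $\ln\cE(\wh G)\le(1+q)l^{1/4}$. Apply Proposition~\ref{p:sep} with $x=l^{1/3}$, $h=\wh h(s_0)$ and $s=2s_0$. It gives $\mathcal D_n\le4B\epsilon\psi_n$, except with probability $\exp(-c_0l^{1/3})=O(1/\Lambda)$.

\emph{Step 3: the case $\wh s<s_0/\Lambda$.}
There is $M\ge1$ such that
\begin{equation}\label{M}
\int_{-M}^MK(d(u))\dd u>\kappa+\frac1M\quad\text{for all $d\in g+\Pi$ with }|d(0)|\ge A+\epsilon .
\end{equation}
Otherwise take a counterexample $d_M$ for each integer $M$. The integrals $\int_{-1}^1|d_M|^a$ are bounded, so the polynomials $d_M-g$ converge along a subsequence. The function $K$ is lower semicontinuous. By Fatou's lemma the limit $d$ has $\int_\R K(d)\le\kappa$ and $|d(0)|\ge A+\epsilon$, contrary to the definition of $A$.

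It is enough to prove \eqref{goal} along a further subsequence of any subsequence. So we may take nonrandom $h,\delta\in\Gamma$ with $h/h_n\to M'\in[M,2M]$ and $\delta/\psi_n\to\lambda\in[1,2]$. Then $H=nhv(\delta)\sim M'\lambda^al$.

By Proposition~\ref{p:scale} and \eqref{potter}, $\wh h(\wh s)\ge c\Lambda^bl^{-1/2}h_n\ge h$. Hence $\Delta_h(\wh G)\le\psi_n/\Lambda$. By \eqref{profile}, the function
$$
\wh d(u)=\delta^{-1}(S_n-\wh G)(z_0+hu),\qquad|u|\le1,
$$
is therefore within a nonrandom distance $o(1)$ of $\wt g+\Pi$, where $\wt g(u)=g(M'u)/\lambda$. By \eqref{gain} and \eqref{typical},
\begin{equation}\label{small}
\ln\cE(\wh G)\le(\kappa+o(1))\,l .
\end{equation}
Apply Proposition~\ref{p:sep} with $x=(\kappa+1)l/c_0$ and with $s$ a large constant multiple of $\psi_n$. Except with probability $1/n$, it gives $\|\wh d\|\le C_2$ for a constant $C_2$.

Suppose that $\mathcal D_n>(A+2\epsilon)\psi_n$. Then $\wh d$ is within $o(1)$ of the compact set
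$$
\cK=\{d\in\wt g+\Pi:\ \|d\|\le C_2+1,\ \lambda|d(0)|\ge A+\epsilon\}\subset C[-1,1].
$$
By \eqref{M}, $\int_{-1}^1K(d)>J:=(\kappa+1/M)/(M'\lambda^a)$ on $\cK$. Outside an event of probability $O(n^{-c})$, Proposition~\ref{p:power}(a) gives
$$
\ln\cE(\wh G)\ge JH-C\ln l=(\kappa+1/M+o(1))\,l .
$$
This contradicts \eqref{small}. Thus \eqref{goal} holds. \qed

\subsection{Proof of Theorem~\ref{th:holder}}

Choose $S_n\in\cH_n$ nearly attaining the supremum. By Lemma~\ref{l:compact}, every subsequence has a further subsequence which satisfies {\bf(S)} and \eqref{profile} with $A(g)\le C_*$. Theorem~\ref{th:up}, whose proof applies equally along subsequences, gives the upper bound.

If $\beta=\ob$, then $C_*=0$ and the lower bound is trivial. Otherwise let $d$ have compact support, with $[d]_{\beta,0}\le L$ and $\int K(d)<\kappa$. The functions \eqref{bump} with $S^0\equiv\theta$ lie in $\cH_n$ for large $n$, because $\psi_n=h_n^\beta$. Theorem~\ref{th:low} and Lemma~\ref{l:extremal} give the lower bound. That lemma also contains the remaining assertions. \qed

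\subsection{Proof of Theorem~\ref{th:robust}}

We have $\int_{-1}^1(1-|u|^\beta)^2\dd u=4\beta^2/((\beta+1)(2\beta+1))$. So for $a=2$ and $K_\pm=1/2$, formula \eqref{explicit} gives $C_0(\beta)$.

Choose $(\beta_n,S_n,p_n)$ nearly attaining $\cR^*_n(\wh S_n)$. By uniform integrability and Lemma~\ref{l:compact}, every subsequence has a further subsequence satisfying the assumptions of Theorem~\ref{th:up}. The limit law $p$ is centered with variance one. Hence $v(\delta)\sim\delta^2$ and $\psi_n\sim(l/n)^{\beta_n/(2\beta_n+1)}$. Taking for $\phi$ smooth truncations of the identity shows that $I(p)\ge1$. Thus $K_\pm\ge1/2$ and $A(g)\le C_*\le C_0(\beta)$. This proves $\limsup\cR^*_n(\wh S_n)\le\max C_0$.

Conversely, let $\cR_n^*(\wt S_n)$ be bounded along a subsequence. Along it, \eqref{adapt} holds for $S^0=0$ and $p=\mathcal N(0,1)$. For this law $D(t)=t^2/2$, so {\bf(R)} holds and $K_\pm=1/2$. Fix $\beta<\ob$ and take $d\in C^1$ as in Lemma~\ref{l:extremal}. The functions \eqref{bump} have $\|S_n'\|=O(h_n^{\beta-1})$, so they lie in $\cH^{(\beta)}$ for large $n$. Theorem~\ref{th:low} gives $\liminf\cR_n^*(\wt S_n)\ge C_0(\beta)$ along the subsequence. It remains to maximize over $\beta$. \qed

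\section{Examples}\label{s:ex}

All Gaussian and Student laws centered at zero satisfy {\bf(R)}. For a Student density, $(\ln p)'$ and $(\ln p)''$ are bounded and continuous, so $D$ is continuous and $D(t)\sim I(p)t^2/2$ at zero. Moreover $p(x)/p(x+t)$ is bounded by a polynomial in $t$, so $D$ grows at most logarithmically. Below, $1<\beta<\min(2,\ob)$.

\subsection{Finite variance}

If $p$ has variance $\sigma^2$ and satisfies {\bf(R)}, Theorem~\ref{th:holder} gives
$$
\sup_{S\in\cH_n}\cR_n(\wh S_n,S,p)\sim C_0(\beta)\left(\frac{1-\theta^2}{\sigma^2I(p)}\,\frac{\ln n}n\right)^{\beta/(2\beta+1)}.
$$
For the Student law with three degrees of freedom, $\sigma^2I(p)=2$. The estimator is then as accurate as it would be with twice as many observations and Gaussian noise.

\subsection{Cauchy noise}

For the standard Cauchy law, $a=1$, $v(\delta)\sim4\delta/\pi$ and $\mu_\theta(\mathrm dt)=\mathrm dt/(4(1-|\theta|)t^2)$. Also $D(t)=\ln(1+t^2/4)$ by \cite{CN}. Hence $K_\pm=\pi/(4(1-|\theta|))$, and the same estimator has
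$$
\sup_{S\in\cH_n}\cR_n(\wh S_n,S,p)\sim\Big(\frac L\beta\Big)^{1/(\beta+1)}\left(\frac{q(1-|\theta|)(\ob-\beta)}{2\beta(\ob+1)}\,\frac{\ln n}n\right)^{\beta/(\beta+1)}.
$$

\section{Appendix}

\subsection{Moment and concentration bounds}

Assume {\bf(S)}. Put $\rho=1-\varepsilon$ and $\xi_0=y_0$. Then
$$
y_k=\sum_{j=0}^kc_{k,j}\xi_{k-j},\qquad c_{k,j}=\prod_{i=0}^{j-1}S_n(x_{k-i}),\qquad|c_{k,j}|\le\rho^j .
$$

\begin{lemma}\label{l:basic}
We have $\E\tau^2(\delta\xi_1)/v(\delta)\to1$ uniformly in $0<\delta\le1$. For $0<b<a$ there is $C$ such that, for $0<\lambda,\delta\le1$, $m\ge0$ and $t\ge1$,
\begin{gather}
\lambda^2v(\delta)\le v(\lambda\delta)\le C\lambda^bv(\delta),\label{potter}\\
\E\tau^2\Big(\delta\sum_{j\ge m}c_{k,j}\xi_{k-j}\Big)\le C\rho^{bm}v(\delta),\label{tail}\\
\P(|\delta y_k|>t)+\P(|\delta\xi_1|>t)\le Ct^{-b}v(\delta).\label{ytail}
\end{gather}
\end{lemma}

\begin{proof}
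The first claim needs proof only if $p_n$ varies. In that case the noise variables can be coupled so that their squares converge in $L^1$, and we use $\tau^2(\delta\xi)=\delta^2\min(\xi^2,\delta^{-2})$.

The left inequality in \eqref{potter} is immediate. The right one is Potter's bound \cite[Theorem 1.5.6]{BGT}. Since $|\tau|$ is subadditive and $\tau^2(\delta y_0)\le Cv(\delta)$, Minkowski's inequality bounds the square root of the left side of \eqref{tail} by $C\sum_{j\ge m}v(\rho^j\delta)^{1/2}$. Now \eqref{potter} gives \eqref{tail}. Finally, \eqref{ytail} follows from $\1_{\{|x|>t\}}\le\tau^2(x/t)$.
\end{proof}

\begin{lemma}\label{l:bern}
Let $Y=\sum_kF_k(\delta y_k)$, where $k$ runs over $N$ consecutive indices and $0<\delta\le1$. Suppose the $F_k$ are nonrandom, bounded by $1$ and $1$-Lipschitz. Then for $x>0$
$$
\P(|Y-\E Y|>x)\le2\exp\Big(-c\min\Big(\frac{x^2}{Nv(\delta)},\,x\Big)\Big).
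$$
\end{lemma}

\begin{proof}
Let the indices be $k_1\le k\le k_2$. For $1\le i\le k_2$, let $Y^{(i)}$ be $Y$ with $\xi_i$ replaced by $0$, and let $\delta_i=\delta\rho^{(k_1-i)_+}$. Then
$$
|Y-Y^{(i)}|\le2\sum_{j\ge0}|\tau(\rho^j\delta_i\xi_i)|\le B_i:=C\ln(1+\delta_i|\xi_i|).
$$
Put $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$ and $Y_i=\E(Y-Y^{(i)}\mid\mathcal F_i)$, so that $|Y_i|\le B_i$. The $i$th increment of the martingale $\E(Y\mid\mathcal F_i)$ is $m_i=Y_i-\E(Y_i\mid\mathcal F_{i-1})$. For $|\lambda|\le\lambda_0$,
$$
\ln\E(e^{\lambda m_i}\mid\mathcal F_{i-1})\le\E(e^{\lambda Y_i}-1-\lambda Y_i\mid\mathcal F_{i-1})\le\lambda^2\,\E B_i^2e^{\lambda_0B_i}.
$$
If $\lambda_0$ is small, then $B_i^2e^{\lambda_0B_i}\le C\min(|\delta_i\xi_i|^2,|\delta_i\xi_i|^{b/2})$. By \eqref{ytail} this has mean at most $Cv(\delta_i)$. By \eqref{potter}, $\sum_iv(\delta_i)\le CNv(\delta)$. So $\ln\E e^{\lambda(Y-\E Y)}\le C\lambda^2Nv(\delta)$ for $|\lambda|\le\lambda_0$, and the exponential Markov inequality completes the proof.
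\end{proof}

\subsection{A uniform limit for small arguments}

\begin{lemma}\label{l:limit}
Let $n\to\infty$, $k/n\to z_0$ and $\delta\to0$. Then $\E\chi(\delta y_k)=o(v(\delta)^{1/2})$ for each $\chi\in C_c^\infty$ with $\chi(0)=0$. Moreover
$$
\E F(\delta y_k)/v(\delta)\to\cL_\theta(F)
$$
uniformly over bounded subsets of $\cC$.
\end{lemma}

\begin{proof}
Write $v=v(\delta)$. We first consider one noise variable and show that
\begin{equation}\label{one}
\E\tau(\delta\xi_1)=o(\sqrt v),\qquad\E F(\delta\xi_1)/v\to\cL_0(F)\ \text{ uniformly on bounded sets}.
\end{equation}
For finite variance, the centering gives $|\E\tau(\delta\xi_1)|\le\delta^2\E\xi_1^2$. For infinite variance, $\delta^2=o(v)$ and $\E|\tau(\delta\xi_1)|\le\delta R+(v\,\P(|\xi_1|>R))^{1/2}$ for every $R$. This proves the first relation.

By Karamata's theorem \cite[VIII.9]{Fe}, the measures $v^{-1}\tau^2(t)\,\P(\delta\xi_1\in\mathrm dt)$ converge weakly to $\tau^2\mu$ if $a<2$, and to the unit mass at zero if $a=2$. When $p_n$ varies, the latter follows from uniform integrability. The functions $F/\tau^2$, equal to $F''(0)/2$ at zero, are uniformly bounded and Lipschitz. This proves the second relation.

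Now put $X_j=\delta c_{k,j}\xi_{k-j}$. We have $|\chi(x+x')-\chi(x)|\le C|\tau(x')|$ and
$$
|F(x+x')-F(x)|\le C|\tau(x')|\big(|\tau(x)|+|\tau(x')|\big).
$$
By \eqref{tail}, replacing $\delta y_k$ by $\sum_{j<m}X_j$ changes the two expectations by at most $C\rho^{bm/2}\sqrt v$ and $C\rho^{bm/2}v$ respectively. So it suffices to treat a fixed $m$ and then let $m\to\infty$.

The claim for $\chi$ follows from \eqref{one} and the bound
$$
\Big|\chi\Big(\sum_{j<m}X_j\Big)-\chi'(0)\sum_{j<m}\tau(X_j)\Big|\le C_m\sum_{j<m}\tau^2(X_j).
$$
For $F$ we use
$$
|F(x+x')-F(x)-F(x')-F''(0)\tau(x)\tau(x')|\le C|\tau(x)\tau(x')|\big(|\tau(x)|+|\tau(x')|\big).
$$
This is Taylor's formula if $|x|,|x'|\le1$. Otherwise it holds because $F$ is bounded and Lipschitz. Apply it with $x=\sum_{i<j}X_i$ and $x'=X_j$. Independence and \eqref{one} give
$$
\E F\Big(\sum_{j<m}X_j\Big)=\sum_{j<m}\E F(X_j)+o(v)=v\sum_{j<m}\cL_0\big(F(\theta^j\,\cdot)\big)+o(v),
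$$
since $c_{k,j}\to\theta^j$. Finally, $\sum_{j\ge0}\cL_0(F(\theta^j\,\cdot))=\cL_\theta(F)$.
\end{proof}

\subsection{Properties of the constant $C_*$}

\begin{lemma}\label{l:compact}
Let $S_n\in\Theta_\varepsilon$ and $[S_n]_{\beta_n,z_0}\le L$, where $\beta_n\le\ob$ tends to a noninteger $\beta>0$. Along a subsequence, $S_n(x)$ has a limit $\theta$ as $(n,x)\to(\infty,z_0)$, and \eqref{profile} holds with $A(g)\le C_*(\beta,L,\theta,p)$.
\end{lemma}

\begin{proof}
Let $P_n$ be the Taylor polynomial of $S_n$ at $z_0$ of degree $\nu=[\beta]$. If $\nu\ge1$, the constant from \eqref{hold} serves as the top derivative. Then $|S_n(x)-P_n(x)|\le L|x-z_0|^{\beta_n}$. So the $P_n$ are bounded on $[0,1]$, and the $S_n$ are equicontinuous at $z_0$. This gives $\theta$.

The functions on the left of \eqref{profile} satisfy $[\,\cdot\,]_{\beta_n,0}\le L$ and have zero Taylor polynomial. By the Arzel\`a--Ascoli theorem, a subsequence converges to some $g$ with $[g]_{\beta,0}\le L$ and $|g(u)|\le L|u|^\beta$. If $d=g+P$ has $\int K(d)<\infty$, this growth bound forces $\deg P\le\nu$. Hence $[d]_{\beta,0}\le L$.
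\end{proof}

\begin{lemma}\label{l:extremal}
The constant $C_*$ is finite, and \eqref{explicit} holds for noninteger $\beta<2$. If $\kappa>0$, the supremum defining $C_*$ may be restricted to compactly supported $d$ with $\int K(d)<\kappa$. For $1<\beta<2$ one may also require $d\in C^1$.
\end{lemma}

\begin{proof}
A competing $d$ differs from its Taylor polynomial by at most $L$ on $[-1,1]$, and $\int_{-1}^1|d|^a\le C\kappa$. So that polynomial is bounded, and $C_*<\infty$.

Let $\beta<2$ and $d(0)=\gamma>0$; the other sign is treated in the same way. Put $d_*(u)=(\gamma-L_\beta|u|^\beta)_+$, which satisfies $[d_*]_{\beta,0}\le L$. We show that $\int d_+^a\ge\int d_*^a$. For $\beta<1$ this is clear, since $d_+\ge d_*$.

For $1<\beta<2$ we have $d(u)\ge\gamma+cu-L_\beta|u|^\beta$ with a real $c$. For $0<t<\gamma$, the right side exceeds $t$ on an interval $(-u_1,u_2)$ containing zero. Eliminating $c$ from the equations for the endpoints gives
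$$
(\gamma-t)(u_1^{-1}+u_2^{-1})=L_\beta(u_1^{\beta-1}+u_2^{\beta-1}).
$$
Jensen's inequality on both sides yields $\gamma-t\le L_\beta((u_1+u_2)/2)^\beta$. So the set $\{d>t\}$ has measure at least that of $\{d_*>t\}$, as required. Formula \eqref{explicit} now follows from
$$
\int d_*^a=\gamma^{a+1/\beta}L_\beta^{-1/\beta}\int_{-1}^1(1-|u|^\beta)^a\dd u .
$$
The function $d_*$ has compact support, and decreasing $\gamma$ makes the constraint strict. For $1<\beta<2$, replace $x_+$ in the definition of $d_*$ by a close smooth $1$-Lipschitz function lying between $0$ and $x_+$. This gives a competitor of class $C^1$.

It remains to obtain compact support for $\beta>2$. Let $d$ be a competitor and put $d_R(u)=R^{-\beta}d(Ru)$. By \eqref{hold}, the family $(d_R)_{R\ge1}$ is relatively compact in $C^{\nu-1}[-2,2]$. Since $\int|d_R|^a\to0$, it tends to zero in this space as $R\to\infty$.

Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\wt d(u)=\zeta(u/R)d(u)$. By the Leibniz formula, for almost all $|u|\ge R$,
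$$
|\wt d^{(\nu)}(u)-c|\le|d^{(\nu)}(u)|+|c|+o(R^{\beta-\nu})\le(L+o(1))|u|^{\beta-\nu}.
$$
Also $K(\wt d)\le K(d)$. So for any $\epsilon\in(0,1)$ and large $R$, the function $(1-\epsilon)\wt d$ has all the required properties, and its value at zero is $(1-\epsilon)d(0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFH} F. Akashi, K. Fokianos, J. Hirukawa. Inference for non-stationary heavy tailed time series. arXiv:2212.11253.

\bibitem{Ar} O. Arkoun. Sequential adaptive estimators in nonparametric autoregressive models. arXiv:1004.5199.

\bibitem{ABP18} O. Arkoun, J.-Y. Brua, S. Pergamenshchikov. Sequential model selection method for nonparametric autoregression. arXiv:1809.02241.

\bibitem{ABP21} O. Arkoun, J.-Y. Brua, S. Pergamenshchikov. Adaptive efficient robust sequential analysis for autoregressive big data models. arXiv:2104.08018.

\bibitem{AP08} O. Arkoun, S. Pergamenchtchikov. Nonparametric estimation for an autoregressive model. arXiv:0806.3012.

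\bibitem{AP13} O. Arkoun, S. Pergamenchtchikov. Sequential robust efficient estimation for nonparametric autoregressive models. arXiv:1304.4848.

\bibitem{BGT} N. H. Bingham, C. M. Goldie, J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BL} L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996).

\bibitem{Bu} C. Butucea. Exact adaptive pointwise estimation on Sobolev classes of densities. \emph{ESAIM Probab. Stat.} 5 (2001).

\bibitem{CN} F. Chyzak, F. Nielsen. A closed-form formula for the Kullback--Leibler divergence between Cauchy distributions. Preprint, 2019.

\bibitem{Cox} D. R. Cox. Partial likelihood. \emph{Biometrika} 62 (1975).

\bibitem{DKL} R. A. Davis, K. Knight, J. Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40 (1992).

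\bibitem{DE} P. Dupuis, R. S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{GJ} H. Gruber, M. Jirak. Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.

\bibitem{Gr} P. Gr\"unwald. The e-posterior. \emph{Philos. Trans. Roy. Soc. A} 381 (2023).

\bibitem{Hu} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem{KT} J. Klemel\"a, A. B. Tsybakov. Sharp adaptive estimation of linear functionals. \emph{Ann. Statist.} 29 (2001).

\bibitem{Kr} J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15 (1987).

\bibitem{Le} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990).

\bibitem{LS} O. V. Lepski, V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. \emph{Ann. Statist.} 25 (1997).

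\bibitem{MPR} E. Moulines, P. Priouret, F. Roueff. On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.} 33 (2005).

\bibitem{Ts} A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. \emph{Ann. Statist.} 26 (1998).

\bibitem{Vo} V. Vovk. Testing randomness online. \emph{Statist. Sci.} 36 (2021).

\bibitem{YSS} E. H. Young, R. D. Shah, R. J. Samworth. Outrigger local polynomial regression. arXiv:2603.11282.

\end{thebibliography}

\end{document}
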